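# Near-optimal motion planning with only polynomially more collision checks than feasible planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many calls to the local planner (collision tests of straight segments) are needed to plan a short path in a $d$-dimensional Euclidean configuration space. Let $\mathrm{OPT}_\delta$ be the length of the shortest path of clearance $\delta$, and let $N$ be the reciprocal of the volume of a ball of radius $\delta$. For arbitrary closed obstacles and a free space contained in the unit cube, we give a randomized planner that, with high probability, finds a path of length at most $(1+\varepsilon)\mathrm{OPT}_\delta+2\delta$ using $N\cdot\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$ calls. The additive term can be dropped when $\delta\le\varepsilon/68$. For $\delta\le1/(16d)$, finding any path at all takes $\Omega(N/\sqrt d)$ calls in the worst case. Thus near-optimality adds no factor exponential in the dimension, whereas published guarantees use about $\varepsilon^{-d}N$ or more samples. The method is to keep a lower-bound graph and to test randomly shifted copies of its shortest path. For a simpler planner based on this idea, we bound the number of calls by the surface area of the obstacles, with an overhead that is also polynomial in the path length divided by $\delta$. On sufficiently smooth scenes, this planner certifies nearly any lower bound that a planner tailored to the scene can certify, with the same kind of overhead. All bounds concern calls to the local planner, not running time.

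## I. Introduction and related work

Sampling-based motion planners learn about obstacles through a collision detector. The *local planner*, which tests whether a segment is free, is typically their most expensive component. RRT [2] makes one such test per sample, but its paths may be far from optimal. The asymptotically optimal RRG and RRT* [3] make logarithmically many tests per sample.

The LBT-RRT algorithm of Salzman and Halperin [1] interpolates between these extremes. It keeps a *lower-bound graph* of mostly untested edges, and makes extra tests only when its feasible tree is worse than this graph by a factor above $1+\varepsilon$. The savings were demonstrated experimentally. The underlying question remained open: how many calls does a high-quality path require, compared with an arbitrary path?

### A. The cost of high-quality paths

**Lazy planners:** Postponing collision tests goes back to Lazy PRM [4], and was developed in [1], [5], [6]. Haghtalab et al. [7] analyzed lazy search on a given graph. They showed that it is optimal with an omniscient choice of edges, and worst-case optimal when edges fail independently. FMT* [8] makes a linear number of tests in the number of samples; see [9] for counts for other planners. These bounds take the roadmap as given.

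**Finite-sample guarantees:** Following Janson et al. [10], Tsao et al. [11] asked how large a roadmap must be to contain a path of length $(1+\varepsilon)\mathrm{OPT}_\delta$. With $N$ as above, their sufficient size is about $(2\sqrt{1+\varepsilon^2}/\varepsilon)^dN$. Their lower bound is roughly $N$, and they point out an exponential gap even for feasibility. Better sample sets were given by Dayan et al. [12] and by Panasoff and Solovey [13]. These constructions cover the space with balls of radius less than $\varepsilon\delta$. Up to boundary effects, they therefore need at least $\varepsilon^{-d}N$ samples.

**Reusing collisions and perturbing paths:** Safety certificates [14] and Dancing PRM* [15] use the outcome of one test to draw conclusions about nearby configurations. STOMP [16] optimizes a trajectory by evaluating random perturbations of it. We use both ideas.

### B. Contribution

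We determine the worst-case number of calls needed for near-optimal planning, up to factors polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$. The cost is Euclidean length, and the benchmark is $\mathrm{OPT}_\delta$.

Suppose the free space lies in the unit cube. With high probability, our main planner finds a path of length at most $(1+\varepsilon)\mathrm{OPT}_\delta+2\delta$ with $N\cdot\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$ calls (Theorem IV.4). The obstacles may be any closed set, and the solution may be arbitrarily long. For $\delta\le\varepsilon/68$ the additive term can be removed (Corollary IV.5). For $\delta\le1/(16d)$, every planner needs $N/(40\sqrt d)$ calls on some scene merely to find a feasible path (Theorem V.1). To the best of our knowledge, no earlier guarantee for near-optimal planning came within a subexponential factor of this bound.

A simpler planner, *LB-Shift*, adapts to the scene. Its number of calls is bounded by the surface area of the relevant obstacles, measured in units of the area of a $\delta$-sphere. The overhead is polynomial in $d$, $\mathrm{OPT}_\delta/\delta$ and $\log(1/\varepsilon)$ (Theorem III.4).

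LB-Shift also maintains an error-free lower bound on $\mathrm{OPT}_\delta$. This provides a stopping criterion, which [1] asked for. Suppose the obstacles are smooth at a scale $\rho\ge16d\delta$, and the start and goal have clearance $\rho/2$. If any sound planner certifies a bound $L$ on the scene with $q$ calls, then with high probability LB-Shift certifies $(1-2\varepsilon-16\delta/\rho)L-2\delta$ with $q\cdot\mathrm{poly}(d,L/\delta,\log(1/\varepsilon))$ calls (Theorem V.2).

The lower-bound graph and the lazy loop come from [1], [4]. The central step is Lemma III.3, which shows that randomly shifted paths cannot collide too often. It is related in spirit to randomized online set cover [17]. We also use $\varepsilon$-net sampling [18] and routing through a random intermediate point [19]. The worst-case lower bound uses the familiar wall with a hidden hole.

### C. Outline

Section II gives terminology and background. Section III presents and analyzes LB-Shift. Section IV removes the dependence on path length. Section V compares our planners with all others, and Section VI lists open problems.

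## II. Terminology and algorithmic background

### A. Problem definition and terminology

A *scene* consists of a closed forbidden set $\mathcal O\subset\mathbb R^d$, where $d\ge2$, and distinct configurations $s,t$ in $\mathcal X_{\rm free}=\mathbb R^d\setminus\mathcal O$. It is *bounded* if $\mathcal X_{\rm free}\subseteq[0,1]^d$. A path is *$\delta$-clear* if its distance from $\mathcal O$ is at least $\delta$. We write $\mathrm{OPT}_\delta$ for the infimum of the lengths of $\delta$-clear paths from $s$ to $t$, which is $\infty$ if there are none.

A planner is given $s,t,\delta$, an accuracy $\varepsilon\in(0,1]$ and a failure probability $\beta\in(0,1)$. It accesses $\mathcal O$ only through *calls* to `collision_free`$(x,y)$, which tells whether the segment $xy$ avoids $\mathcal O$. It must return a collision-free path, or NONE, which asserts that no $\delta$-clear path exists.

Let $B(x,r)$ be the closed Euclidean ball and $B_r=B(0,r)$. Area means $(d-1)$-dimensional Hausdorff measure, so $\mathrm{area}(\partial B_\delta)=d\,\mathrm{vol}(B_\delta)/\delta$. Throughout,
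$$N=\frac1{\mathrm{vol}(B_\delta)},\qquad \zeta=\frac{\delta}{8d},\qquad r=\delta-4\zeta,\qquad h=\frac{\varepsilon\zeta}{3\sqrt d}.$$
By Bernoulli's inequality, $\mathrm{vol}(B_r)\ge\mathrm{vol}(B_\delta)/2$.

Let $[x]$ be a point of the lattice $h\mathbb Z^d$ nearest to $x$, so $|x-[x]|\le\varepsilon\zeta/6$. For $L>0$, set
$$m(L)=2L/\zeta+2,\qquad \Lambda(L)=d\ln(3+2L/h)+\ln(1/\beta).$$
All constants hidden by $O(\cdot)$ are absolute. In particular, they do not depend on $d$.

### B. Algorithmic background

A lazy planner repeatedly computes a shortest path in its lower-bound graph, tests it, and removes the edges found in collision. A collision thus removes a single edge. We make two changes. The path is shifted by a random vector before it is tested, and a collision removes a whole ball of vertices.

The analysis uses three standard facts.

**(F1)** A nonnegative supermartingale that starts at $1$ ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$ (Ville's inequality).

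**(F2)** Sweeping a Borel set $Z$ along a segment of length $a$ covers volume at most $a\cdot\mathrm{area}(Z)$. To see this, cover $Z$ by sets of small diameter and apply the isodiametric inequality to their projections along the segment.

**(F3)** The first $d$ coordinates of a uniform point on the sphere of radius $r$ in $\mathbb R^{d+2}$ are uniform in $B_r$; see, e.g., [20].

## III. Lazy planning with random shifts

### A. The lower-bound graph

Initially, $\mathcal G_{lb}$ has vertex set $h\mathbb Z^d\cup\{s,t\}$, and an edge between every two vertices at distance at most $\zeta$. The graph changes only through `mark`$(z)$, which deletes every vertex within distance $r+2\zeta$ of $z$. We call `mark`$(z)$ only when $z$ is known to be within $\zeta$ of $\mathcal O$. Vertices that have not been deleted are *live*.

Let $\ell$ be the length of a shortest path from $s$ to $t$ in $\mathcal G_{lb}$. Our planners maintain the following property.

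> **Lower bound invariant.** At all times, $\ell\le(1+\varepsilon)\,\mathrm{OPT}_\delta$.

Among shortest paths we always take one with the fewest edges. Two consecutive edges then have total length above $\zeta$, so a subpath of length at most $L$ has at most $m(L)$ vertices.

### B. LB-Shift

```
Algorithm 1  LB-Shift(s, t, δ, ε)
1: while G_lb contains a path from s to t do
2:    γ = (y_0, ..., y_n) ← shortest path from s to t in G_lb
3:    v ← uniform random point of B_r
4:    if !collision_free(s, s+v) or !collision_free(t+v, t) then
5:       return NONE
6:    for all edges (y, y') of γ do
7:       if !collision_free(y+v, y'+v) then mark(y+v)
8:    if nothing was marked then
9:       return the path (s, y_0+v, ..., y_n+v, t)
10: return NONE
```

We call an iteration of the main loop a *round*. Shifting preserves length, so a path returned in line 9 has length at most $\ell+2\delta$. Line 5 is correct because a collision there shows that $s$ or $t$ has clearance below $\delta$.

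### C. Analysis

We first establish the invariant, and then bound the number of rounds.

**Observation III.1.** *For every path from $s$ to $t$ of length $L$, the initial graph contains a walk from $s$ to $t$ of length at most $(1+\varepsilon)L$. The walk has at most $m(L)$ vertices, each within $\zeta/6$ of the path.*

*Proof.* If $L\le\zeta$, use the edge $st$. Otherwise cut the path into $n=\lceil2L/\zeta\rceil$ equal arcs, whose length lies in $(\zeta/3,\zeta/2]$. Round the interior cut points to the lattice. Each resulting step has length at most $L/n+\varepsilon\zeta/3\le(1+\varepsilon)L/n\le\zeta$. ∎

**Corollary III.2.** *The lower bound invariant is maintained.*

*Proof.* A deleted vertex has clearance at most $r+3\zeta=\delta-\zeta$. The walk associated with a $\delta$-clear path has vertices of clearance at least $\delta-\zeta/6$, so it stays in the graph. ∎

The next lemma applies however the paths are selected, provided they use live vertices. The idea is that a live vertex has received little collision probability in the past. Consequently, the distributions of the collision points in different rounds are nearly orthogonal, and there is room for only a limited number of them.

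**Lemma III.3.** *Let $(S,\mu)$ be a finite measure space, let $Y$ be a set with $1\le|Y|\le\beta e^\Lambda$, and let $D_y\subseteq S$ be measurable for each $y\in Y$. Consider a random sequence $x_1,x_2,\ldots\in S\cup\{\bot\}$. Suppose that, conditioned on the past,*
$$\Pr[x_i\in Z]\le\sum_{y\in Y}w_{iy}\,\mu(Z\cap D_y)\qquad\text{for all measurable }Z\subseteq S.$$
*Here the weights $w_{iy}\ge0$ are determined by the past, $\sum_yw_{iy}\le W$, and $w_{iy}=0$ if an earlier $x_j$ lies in $D_y$.*

*Let $F_n$ be the number of indices $i\le n$ with $x_i\ne\bot$, and let $M=(2\Lambda+1)W\mu(S)$. With probability at least $1-2\beta$,*
$$F_n\le2\sqrt{nM}+\Lambda\qquad\text{for all }n.$$

*Proof.* Given the past, $x_i$ has a density $f_i$ on $S$ with
$$f_i\le\sum_yw_{iy}\mathbf 1_{D_y}\le W.$$
Put $q_i=\int f_i\,d\mu\le1$.

Fix $y$ and put $a_i=\int_{D_y}f_i\,d\mu$. Since $(1-a)e^a\le1$, the sequence
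$$\mathbf 1[x_1,\ldots,x_n\notin D_y]\cdot e^{a_1+\cdots+a_n}$$
is a supermartingale. By (F1) and a union bound over $Y$, with probability at least $1-\beta$ we have, for all $i$ and $y$,
$$w_{iy}>0\quad\Longrightarrow\quad\int_{D_y}(f_1+\cdots+f_{i-1})\,d\mu\le\Lambda.$$
On this event, $\int f_i(f_1+\cdots+f_{i-1})\,d\mu\le W\Lambda$. Also $\int f_i^2\,d\mu\le W$. Expanding the square and using Cauchy–Schwarz gives
$$\Big(\sum_{i\le n}q_i\Big)^2\le\mu(S)\int\Big(\sum_{i\le n}f_i\Big)^2d\mu\le nM.$$

Finally, $\exp(F_n-2\sum_{i\le n}q_i)$ is a supermartingale, because $1+(e-1)q\le e^{2q}$. So, except with probability $e^{-\Lambda}\le\beta$, we have $F_n\le2\sum_{i\le n}q_i+\Lambda$ for all $n$. ∎

Call a closed set $C\subseteq\mathcal O$ an *$L$-barrier* if every path from $s$ to $t$ of length at most $L$ that meets $\mathcal O$ also meets $C$. One example is the part of $\partial\mathcal O$ in the ellipsoid $|x-s|+|x-t|\le L$. Another is any closed subset of $\mathcal O$ that meets all paths from $s$ to $t$ of length at most $L$.

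**Theorem III.4.** *Let $L>0$, $m=m(L)$ and $\Lambda=\Lambda(L)$. Let $\alpha<\infty$ be either of the ratios*
$$\frac{\mathrm{vol}(\mathcal X_{\rm free})}{\mathrm{vol}(B_\delta)},\qquad\frac{\mathrm{area}(C)}{\mathrm{area}(\partial B_\delta)}\quad\text{for an }(L+2\delta)\text{-barrier }C.$$
*With probability at least $1-2\beta$, after $O(m\Lambda(1+m\alpha))$ calls either LB-Shift has stopped or $\ell>L$. In particular, for $L=(1+\varepsilon)\mathrm{OPT}_\delta<\infty$, it returns within that many calls a collision-free path of length at most $L+2\delta$.*

*Proof.* Since $\ell$ never decreases, the rounds with $\ell\le L$ come first. They use only the set $Y$ of vertices in $B(s,L)$, and $|Y|\le\beta e^\Lambda$. We apply Lemma III.3 to these rounds. Set $x_i=\bot$ if the algorithm stops in round $i$, and for all indices after these rounds.

*Volume.* Let $S=\mathcal X_{\rm free}$ with Lebesgue measure, and let $D_y=S\cap B(y,r)$. In a round that does not stop, let $x_i$ be the first marked point. It is free, because the tested path is free up to that point. If $x_i\in D_y$, then $y$ is deleted.

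The point $x_i$ equals $y+v$ for some vertex $y$ of $\gamma$. Hence the hypothesis of the lemma holds with $w_{iy}=1/\mathrm{vol}(B_r)$ on the vertices of $\gamma$. This gives $W\mu(S)\le2m\alpha$.

*Area.* Let $S=C$ with the area measure, and let $D_y=C\cap B(y,r+\zeta)$. In a round that does not stop, the tested path has length at most $L+2\delta$, collides, and has free end segments. Therefore $\gamma+v$ meets $C$. Let $x_i$ be its first point in $C$. A point within $\zeta$ of $x_i$ is marked, so $y$ is deleted whenever $x_i\in D_y$.

For an edge $(y,y')$, the shifted edge can meet a set $Z\subseteq C$ only inside $D_y$. By (F2), this happens with probability at most $\zeta\,\mathrm{area}(Z\cap D_y)/\mathrm{vol}(B_r)$. We may thus take $w_{iy}=\zeta/\mathrm{vol}(B_r)$ on the vertices of $\gamma$, which gives $W\mu(S)\le m\alpha/4$.

In both cases $M=O(\Lambda m\alpha)$. If the first $n$ rounds have $\ell\le L$ and do not stop, then $n=F_n\le2\sqrt{nM}+\Lambda$. Hence $n\le16M+2\Lambda$. Each round makes at most $m+1$ calls. The last assertion follows from Corollary III.2. ∎

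### D. Discussion

The two changes to the lazy loop have different roles. Deleting balls keeps the collision points about $\delta$ apart, however fine the lattice is. A packing argument then removes the factor $\varepsilon^{-d}$, but still loses a factor exponential in $d$. The random shift removes that factor too.

At every moment, $\ell/(1+\varepsilon)$ is a true lower bound on $\mathrm{OPT}_\delta$. LB-Shift can therefore run alongside any planner and stop it once its solution is close enough to this bound.

## IV. Paths of arbitrary length

Theorem III.4 loses a factor $m^2$, which can be enormous in a maze. We now test only short blocks of the candidate path. If a noticeable fraction of the blocks collide, we find a collision quickly. Otherwise we can afford to bypass the few colliding blocks by axis-parallel motions.

In this section the scene is bounded, $\delta\le1/2$, and $\Lambda=\Lambda(1)$. We first delete all vertices outside $[\delta-\zeta,1-\delta+\zeta]^d$. This preserves the invariant, since $\delta$-clear paths lie in $[\delta,1-\delta]^d$. At most $\beta e^\Lambda$ vertices remain, and the ball of radius $r+2\zeta$ about each of them lies in the unit cube. Set
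$$c=10^5,\qquad b=d\delta/\varepsilon,\qquad\theta=h/(2cdb),\qquad k=\lceil c'\Lambda\rceil,$$
where $c'$ is a sufficiently large absolute constant.

### A. Procedures

**Tracing:** A *grid edge* joins two lattice points at distance $h$. A lattice point is *bad* if one of its $2d$ grid edges collides. Its *cell* is the closed axis-parallel cube of side $h$ centered at it.

For a curve $\sigma:[0,1]\to\mathbb R^d$, let $K(\sigma)$ be the set of lattice points whose cells meet $\sigma$. This set is connected by grid edges. Indeed, the cells containing any one point are so connected, and they include the cells containing all sufficiently close points.

The procedure `trace`$(\sigma,\lambda)$ fails if $|K(\sigma)|>cd\lambda/h$ or if $K(\sigma)$ contains a bad point. Otherwise it returns a simple grid path in $K(\sigma)$ from $[\sigma(0)]$ to $[\sigma(1)]$. That path is free and has length at most $cd\lambda$. The procedure makes $O(d^2\lambda/h)$ calls.

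**Linking:** Let $y$ be a vertex and let $x,x'\in B(y,r)$. Regard this ball as the projection of a sphere of radius $r$ in $\mathbb R^{d+2}$. Lift $x$ and $x'$ independently to uniform points of their fibers. Join the lifts by a shortest great-circle arc at constant speed, and project it back. We call the result a *random arc*. It is $4\delta$-Lipschitz.

The procedure `link`$(y,x,x')$ draws $k$ independent uniform points $x''\in B(y,r)$. For each, it traces random arcs from $x$ and from $x'$ to $x''$, with $\lambda=4\delta$. If both traces succeed for some $x''$, it returns a free path from $[x]$ to $[x']$ of length at most $8cd\delta$.

**Blocks:** Cut a shortest path $\gamma$ of $\mathcal G_{lb}$ at vertices into $J$ *blocks* of length at most $2b$. All blocks but the last have length at least $b$, so $(J-1)b\le\ell$. The cut vertices $s=z_0,z_1,\ldots,z_J=t$ are the *junctions*.

A block from $z_j$ to $z_{j+1}$ and a shift $v\in B_r$ define two *pieces* from $[z_j+v]$ to $[z_{j+1}+v]$:

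- The *direct piece* is the shifted block, with a segment of length at most $\zeta/6$ added at each end.
- The *bypass* is the result of tracing the shifted block with $\lambda=2b$, if the trace succeeds.

### B. Block LB-Shift

The algorithm has three phases. It returns NONE if $\mathcal G_{lb}$ ceases to connect $s$ to $t$.

**Screening:** Draw $\lceil4\Lambda N/\theta\rceil$ independent uniform lattice points of the unit cube. Mark those that are bad.

**Probing:** Compute a shortest path $\gamma$ and its blocks. A *probe* tests the direct piece of a uniformly random block with a uniformly random shift $v$. Each segment of this piece has an endpoint $y+v$, where $y$ is a vertex of the block. If the probe collides, mark such an endpoint of a colliding segment and restart the phase. The phase ends when one path survives $k_2=\lceil8d\Lambda/\varepsilon\rceil$ probes.

**Assembly:** We cannot afford to process every block of the final $\gamma$, since $J$ may exceed $N$. To skip blocks, draw $\lceil2k/\mathrm{vol}(B_r)\rceil$ independent uniform points of the unit cube, called *hubs*. The hubs of an interior junction $z_j$ are those in $B(z_j,r)$.

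Maintain a set $R$ of hubs, initially empty, together with a free path from $s$ to $[x]$ for each $x\in R$. An interior junction is *reached* if at least half of its hubs are in $R$. The junction $z_0$ is always reached. Repeat the following steps.

1. Let $z_j$ be the last reached junction. Draw $k$ independent uniform shifts for the block from $z_j$ to $z_{j+1}$.
2. For each shift $v$, test both pieces. Try to link $z_j+v$ to every hub of $z_j$, and $z_{j+1}+v$ to every hub of $z_{j+1}$.
3. Call a free piece *usable* if its start was linked to a hub in $R$ and its end was linked to at least half of the hubs of $z_{j+1}$. Take the shortest usable piece, or give up if there is none.
4. Add to $R$ the new hubs linked to the end of this piece, storing the concatenated paths.

When $j=0$, the links at the start are replaced by the segment from $s$ to $[s+v]$. When $j+1=J$, the links at the end are replaced by the segment from $[t+v]$ to $t$, and the completed path is returned. If one of these segments collides, $s$ or $t$ has clearance below $\delta$, and we return NONE.

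### C. Analysis

We treat the phases in order.

**Lemma IV.1.** *With probability at least $1-\beta$, the following holds after screening. Let $\sigma$ be a random $\lambda$-Lipschitz curve, where $4\delta\le\lambda\le2b$. Suppose that for each $u$, the point $\sigma(u)$ is uniform in a ball of radius $r$ whose center is within $\zeta$ of a live vertex. Then* `trace`$(\sigma,\lambda)$ *fails with probability at most $10^{-3}$.*

*Proof.* The cube contains at most $2h^{-d}$ lattice points. Consider a vertex $y$ with more than $\theta\,\mathrm{vol}(B_r)h^{-d}$ bad points in $B(y,r+2\zeta)$. It survives screening with probability at most
$$\exp\!\big(-(4\Lambda N/\theta)\cdot\theta\,\mathrm{vol}(B_r)/2\big)\le e^{-\Lambda}.$$
With probability at least $1-\beta$, no such vertex survives. Assume this.

Let $n=\lceil\lambda d/h\rceil\le2\lambda d/h$. Every point of $\sigma$ is within $h/d$ of one of the $n$ points $\sigma(i/n)$, $1\le i\le n$. For a lattice point $p$, let $Q_p$ be the axis-parallel cube of side $h(1+2/d)$ centered at $p$. If $p\in K(\sigma)$, then $\sigma(i/n)\in Q_p$ for some $i$.

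For fixed $i$ and $p$, the event $\sigma(i/n)\in Q_p$ has probability at most $e^2h^d/\mathrm{vol}(B_r)$. It is possible only if $p$ is within $r+\zeta/3$ of the center of the corresponding ball. The cells of such points lie in a ball of radius $\delta$, so there are at most $2\,\mathrm{vol}(B_r)h^{-d}$ of them. They also lie within $r+2\zeta$ of a live vertex, so at most $\theta\,\mathrm{vol}(B_r)h^{-d}$ of them are bad.

It follows that
$$\mathbb E|K(\sigma)|\le2e^2n\le30\lambda d/h,\qquad\Pr[K(\sigma)\text{ contains a bad point}]\le e^2\theta n\le15/c.$$
By Markov's inequality, the trace fails with probability at most $45/c<10^{-3}$. ∎

The lemma applies to a uniformly shifted block, parametrized at constant speed. It also applies to a random arc between two independent uniform points of $B(y,r)$, where $y$ is live. By (F3), the two lifts are independent and uniform on the sphere. By rotational symmetry, the point at any fixed fraction of the arc is then uniform on the sphere, so its projection is uniform in the ball.

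Call $x\in B(y,r)$ *good for $y$* if tracing a random arc from $x$ to a uniform point of the ball fails with probability at most $1/10$. Markov's inequality and a union bound give, respectively, the following two facts under the conclusion of Lemma IV.1.

**(G1)** At least $99\%$ of $B(y,r)$, by volume, is good for a live vertex $y$.

**(G2)** If $x$ and $x'$ are good for $y$, then `link`$(y,x,x')$ fails with probability at most $5^{-k}$.

Call a block *closed* if its direct piece collides for more than half of the shifts, and *open* otherwise.

**Lemma IV.2.** *With probability at least $1-3\beta$, probing makes $O(d^6\varepsilon^{-4}\Lambda^3N)$ calls, and the final path, if there is one, has at most $\varepsilon J/(4d)$ closed blocks.*

*Proof.* Each restart deletes a vertex, so at most $\beta e^\Lambda$ paths are examined. If more than a fraction $\varepsilon/(4d)$ of the blocks of a path are closed, a probe collides with probability above $\varepsilon/(8d)$. Such a path survives $k_2$ probes with probability at most $e^{-\Lambda}$. This proves the second claim, except with probability $\beta$.

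A block has at most $m_b=m(2b)=O(d^2/\varepsilon)$ vertices. Apply Lemma III.3 to the sequence of probes, with $S=[0,1]^d$, Lebesgue measure, and $D_y=B(y,r)$. Let $x_i$ be the point marked by probe $i$, or $\bot$ if there is none. Take $w_{iy}$ to be the probability that the chosen block contains $y$, divided by $\mathrm{vol}(B_r)$. Then $W\le2m_bN$ and $M=O(\Lambda m_bN)$.

After $n$ probes,
$$n\le k_2(F_n+1)\le k_2\big(2\sqrt{nM}+\Lambda+1\big).$$
Hence $n=O(k_2^2M)$. Each probe makes $O(m_b)$ calls. ∎

**Lemma IV.3.** *Assume the conclusions of Lemmas IV.1 and IV.2. With probability at least $1-2\beta$, assembly makes $O(d^{9/2}\varepsilon^{-2}\Lambda^4N)$ calls, and returns either a correct NONE or a free path of length at most $(1+18c\varepsilon)\ell+2\delta$.*

*Proof.* The hubs are drawn after $\gamma$ is fixed. By (G1) and Chernoff bounds, with probability at least $1-\beta$ every interior junction has between $k$ and $4k$ hubs, of which at most $k/4$ are not good for it. Assume this. Then every reached interior junction has a good hub in $R$, and the good hubs of any interior junction form a majority.

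*Progress.* Consider one iteration. Call a shift $v$ *suitable* if $z_j+v$ and $z_{j+1}+v$ are good for their junctions, and

- the direct piece is free, if the block is open;
- the trace for the bypass succeeds, if the block is closed.

A uniform shift is suitable with probability at least $0.48$. Take the first suitable shift among the $k$ drawn. By (G2), each of its at most $8k$ links to good hubs fails with probability at most $5^{-k}$. If none fails, its piece is usable. This argument fails with probability at most $0.52^k+8k\,5^{-k}\le e^{-\Lambda}$.

After a successful non-final iteration, $z_{j+1}$ is reached, which it was not before. So $j$ strictly increases and $R$ gains a hub. There are therefore at most $J\le\beta e^\Lambda$ iterations, and the argument succeeds in all of them with probability at least $1-\beta$.

*Calls.* The number of iterations is also at most one more than the number of hubs, which is $O(\Lambda N)$. Each iteration performs $O(k^3)$ traces and tests of pieces. Each of these costs $O(d^2b/h)=O(d^{9/2}\varepsilon^{-2})$ calls.

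*Length.* The chosen piece is no longer than the suitable one. Its length is thus at most the block length plus $\zeta/3$ for an open block, and at most $2cdb$ for a closed block.

By induction on the iterations, the returned path consists of chosen pieces of distinct blocks, two links between consecutive pieces, and two end segments. Let $J'$ be the number of closed blocks. The total length is at most
$$\ell+\big(2(r+\zeta/6)+\zeta/3\big)+(J-1)(16cd\delta+\zeta/3)+2cdbJ'.$$
The second term is at most $2\delta$. The third is at most $17c\varepsilon\ell$, since $J-1\le\ell/b$. If $J=1$, then $J'=0$. Otherwise $J\le2\ell/b$, and the last term is at most $c\varepsilon\ell$ by Lemma IV.2. ∎

Screening makes $O(d\Lambda N/\theta)=O(d^{9/2}\varepsilon^{-2}\Lambda N)$ calls. Run the algorithm with $\varepsilon/(40c)$ and $\beta/6$ in place of $\varepsilon$ and $\beta$. The three lemmas and the lower bound invariant then give our main result.

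**Theorem IV.4.** *Let $d\ge2$, $\delta\le1/2$ and $\varepsilon\le1$. On every bounded scene, with probability at least $1-\beta$, Block LB-Shift makes*
$$O\!\left(N\cdot d^6\varepsilon^{-4}\Big(d\log\frac d{\varepsilon\delta}+\log\frac1\beta\Big)^4\right)$$
*calls. It either returns a collision-free path of length at most $(1+\varepsilon)\mathrm{OPT}_\delta+2\delta$, or correctly reports that no $\delta$-clear path exists.*

**Corollary IV.5.** *If in addition $\delta\le\varepsilon/68$, then length at most $(1+\varepsilon)\mathrm{OPT}_\delta$ can be achieved within the same bound.*

*Proof.* Let $\varepsilon'=\varepsilon/2$. First run Algorithm 1 with accuracy $\varepsilon'$ and with $v=0$, until it stops or $\ell>4\delta/\varepsilon'$.

Choose one marked point from each round that does not stop. These points lie in $B(s,4\delta/\varepsilon')$ and are more than $\delta/2$ apart. Their number is therefore at most
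$$(1+16/\varepsilon')^d\le(34/\varepsilon)^d\le(2\delta)^{-d}\le N.$$
Each round makes $O(d/\varepsilon)$ calls.

A path returned in this stage has length $\ell\le(1+\varepsilon')\mathrm{OPT}_\delta$, and an answer NONE is correct. If the stage ends without an answer, then $\mathrm{OPT}_\delta>2\delta/\varepsilon'$. In that case apply Theorem IV.4 with $\varepsilon'$. Its additive term is at most $\varepsilon'\mathrm{OPT}_\delta$. ∎

## V. Comparison with other planners

### A. Worst-case scenes

The next bound allows segments of any length and places no requirement on path quality.

**Theorem V.1.** *Let $\delta\le1/(16d)$. Suppose a randomized planner makes at most $Q$ calls, and finds a collision-free path with probability at least $2/3$ on every bounded scene that has a $\delta$-clear path. Then $Q\ge N/(40\sqrt d)$.*

*Proof.* Let $P=\lfloor1/(3\delta)\rfloor-1\ge1/(4\delta)$. Forbid the complement of the open unit cube, and the walls $x_1=3j\delta$ for $1\le j\le P$. From each wall remove a *hole*: an open $(d-1)$-ball of radius $\delta$, whose center is independent and uniform in $[\delta,1-\delta]^{d-1}$.

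Place $s$ and $t$ at $x_1=3\delta/2$ and $x_1=1-3\delta/2$, with all other coordinates equal to $1/2$. A $\delta$-clear path exists. It moves sideways at distance at least $3\delta/2$ from the walls, and crosses each wall along the axis of its hole.

Let $\omega_n$ be the volume of the unit $n$-ball. A fixed point of a wall lies in the hole with probability at most
$$p=\tfrac87\,\omega_{d-1}\delta^{d-1}\le\tfrac1{14}.$$

We simulate the planner by point tests on the walls. A test that lands in a hole reveals that hole completely. Any other test is a *miss*. To answer a call, test one point of the segment on each unrevealed wall that it meets, and stop at the first miss. This determines the answer at the cost of at most one miss. At the end, test a point of the output path on each unrevealed wall. If the planner succeeds, all holes are revealed with at most $Q$ misses in total.

Fix a wall, and condition on the other holes and on the planner's random choices. Until its hole is found, the points tested on this wall follow a fixed sequence. Hence the hole is revealed after at most $u$ misses on that wall with probability at most $(u+1)p$.

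On success, at least half of the walls receive at most $2Q/P$ misses. Markov's inequality gives $2/3\le2(2Q/P+1)p$, and so
$$Q\ge\frac P{8p}\ge\frac7{256\,\omega_{d-1}\delta^d}.$$
Finally, $\omega_d/\omega_{d-1}=\int_{-1}^1(1-u^2)^{(d-1)/2}\,du\ge1/\sqrt d$, and $N=1/(\omega_d\delta^d)$. ∎

With a single wall, the same proof gives $Q\ge1/(8p)$. These scenes have $\mathrm{OPT}_\delta=O(\sqrt d)$ and $\mathrm{area}(\partial\mathcal O)\le2d+1$. Thus $Q=\Omega(\alpha/\sqrt d)$ for the area ratio $\alpha$ of $\partial\mathcal O$, and the linear dependence on area in Theorem III.4 is necessary.

### B. Individual scenes

An *$L$-certifier* is a randomized algorithm that may announce "$\mathrm{OPT}_\delta>L$". We give it calls that are stronger than ours. In one call it may request a forbidden point in any compact set, learning if there is none. Alternatively, it may request a forbidden point nearest to a given configuration. The point returned is the *witness*.

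A certifier must be sound. On every scene with a $\delta$-clear path of length at most $L$, it makes the announcement with probability at most $1/3$, whichever valid witnesses it receives. It may, however, be designed for one particular scene.

A scene is *$\rho$-smooth* if:

- $\partial\mathcal O$ is a $C^2$ hypersurface;
- every point of $\partial\mathcal O$ lies on a ball of radius $\rho$ contained in $\mathcal O$, and on a ball of radius $\rho$ with free interior;
- $s$ and $t$ have clearance at least $\rho/2$.

Let $\phi$ be the signed distance to $\partial\mathcal O$, positive in the free space. We use the following standard properties [21], [22]. Where $|\phi|<\rho$, the function $\phi$ is $C^2$, with $|\nabla\phi|=1$ and $\|\nabla^2\phi\|\le1/(\rho-|\phi|)$. Moreover, $\phi(x-u\nabla\phi(x))=\phi(x)-u$ whenever $|\phi(x)|<\rho$ and $|\phi(x)-u|<\rho$.

**Theorem V.2.** *Consider a $\rho$-smooth scene with $\rho\ge16d\delta$. Suppose some $L$-certifier makes its announcement on this scene within $q\ge1$ calls, with probability at least $2/3$. Let $m=m(L)$ and $\Lambda=\Lambda(L)$. With probability at least $1-2\beta$, within $O(m^3\Lambda^2q)$ calls LB-Shift either returns NONE or reaches*
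$$\frac\ell{1+\varepsilon}>\Big(1-2\varepsilon-\frac{16\delta}\rho\Big)L-2\delta.$$

*Proof.* We turn the witnesses of the certifier into a barrier of small area.

*A small hitting set.* Let $\sigma$ be a path from $s$ to $t$ of length at most $L$. Removing the open $\delta$-neighborhood of $\sigma$ from $\mathcal O$ makes $\sigma$ $\delta$-clear. An answer remains valid in the new scene unless its witness was removed. Couple the runs on the two scenes. By soundness, with probability at least $1/3$, one of the first $q$ witnesses on the original scene is within $\delta$ of $\sigma$.

The initial graph has at most $e^{m\Lambda}$ walks from $s$ to $t$ with at most $m$ vertices and length at most $L$. Run the certifier independently $3\lceil m\Lambda\rceil$ times, for at most $q$ calls each. Since $(2/3)^3<1/e$, with positive probability every such walk passes within $\delta$ of a witness. Fix such a set $H\subseteq\mathcal O$ of $O(qm\Lambda)$ witnesses, and let
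$$U=\bigcup_{x\in H}B(x,\delta+\zeta).$$
Every point of the walk in Observation III.1 is within $\zeta$ of the original path. Therefore every path from $s$ to $t$ of length at most $L/(1+\varepsilon)$ meets $U$. Since $s\notin U$, it meets $\partial U$.

*Pushing $U$ into the obstacles.* Put $\kappa=16\delta/\rho\le1/d$ and $\psi(u)=4\delta\max\{0,1-2|u|/\rho\}$. Define
$$\Phi(x)=x-\psi(\phi(x))\nabla\phi(x),$$
with $\Phi(x)=x$ where $|\phi(x)|\ge\rho/2$.

The map $\Phi-\mathrm{id}$ has Lipschitz constant at most $8\delta/\rho+4\delta\cdot2/\rho=\kappa$. So $\Phi$ is a $(1+\kappa)$-Lipschitz homeomorphism with a $(1-\kappa)^{-1}$-Lipschitz inverse. It fixes $s$ and $t$.

We have $\psi(u)\ge u$ for all $u\le2\delta$, and $\psi\le4\delta<\rho/2$. Hence $\Phi$ maps $\{\phi\le2\delta\}$, and in particular $U$, into $\mathcal O$.

Let $C=\Phi(\partial U)\subseteq\mathcal O$. Applying $\Phi^{-1}$ shows that every path from $s$ to $t$ of length at most $L_1=(1-\kappa)L/(1+\varepsilon)$ meets $C$. So $C$ is an $L_1$-barrier, and
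$$\frac{\mathrm{area}(C)}{\mathrm{area}(\partial B_\delta)}\le(1+\kappa)^{d-1}\Big(1+\frac1{8d}\Big)^{d-1}|H|\le4|H|.$$

*Conclusion.* If $L_1\le2\delta$, the claim is trivial. Otherwise apply Theorem III.4 at level $L_1-2\delta$, with $\alpha=O(qm\Lambda)$. No path is returned while $\ell\le L_1-2\delta$, because every tested path then meets $C$. So within $O(m^3\Lambda^2q)$ calls, LB-Shift returns NONE or reaches $\ell>L_1-2\delta$. The claim follows from $(1-\kappa)/(1+\varepsilon)^2\ge1-\kappa-2\varepsilon$. ∎

**Remark.** Some regularity is needed here. An isolated forbidden point at distance less than $\delta$ from $s$ gives a one-call certificate to an algorithm that knows its location. If the point is placed at random, a planner that tests segments misses it with probability one.

## VI. Conclusion and future work

In the worst case, near-optimal and feasible planning in a bounded Euclidean space require the same number of local-planner calls, up to factors polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$. This holds for $\delta\le\min\{1/(16d),\varepsilon/68\}$. The upper bound comes from a lower-bound graph whose paths are tested after a random shift.

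Our results count calls only. The lower-bound graph of a bounded scene has $(d/(\varepsilon\delta))^{O(d)}$ vertices, and we do not claim a running time close to $N$. Other operations can dominate in practice [9], the polynomial factors in Theorem IV.4 are large, and we report no experiments. It would be interesting to search this graph implicitly. Lemma III.3 may help, since it permits any choice of live path.

It is also open whether the polynomial dependence on $1/\varepsilon$ in Theorem IV.4 can be made logarithmic, as it is in Theorem III.4. Finally, we would like to treat curved configuration spaces and systems with dynamics, where a shift no longer preserves cost or feasibility.
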